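# The Price of Bounding the Number of Parents for Data Gathering and Aggregation in Metric Sensor Networks

Claude

*Autonomous unpublished manuscript*

A sensor network that gathers data with in-network aggregation prolongs its lifetime by rotating among many aggregation trees. Kalpakis showed that the union of these trees can be made everywhere sparse, so that *almost all* sensors have few links. We ask how much lifetime is lost if *every* sensor may use at most $k$ parents over the entire rotation.

We consider nodes in a metric space, any two of which can communicate. Sending a packet over distance $d$ costs $a+d^\alpha$, for a fixed $\alpha\ge2$, and receiving it costs at most $a$. The initial energies of the sensors differ by a factor of at most $\Lambda$. We prove that, for all $k\ge2$ and $\Lambda\ge1$, the worst-case ratio between the optimal fractional lifetimes without and with the restriction is
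$$1+\Theta\big(\Lambda^{1-1/\alpha}/k\big).$$
The upper bound does not depend on the number of sensors. For equal energies, two parents per sensor thus give a constant fraction of the optimum, and $O(1/\eta)$ parents come within a factor $1+\eta$ of it.

The matching lower bound uses Euclidean spaces of high dimension. For $\alpha=2$, the bound for equal energies is already tight on a line, and the worst-case ratio in the plane is $\Omega(\Lambda^{1/6}/k)$.

Additional Key Words and Phrases: in-network aggregation, lifetime maximization, bounded out-degree, arborescence packing, wireless sensor networks.

## 1. INTRODUCTION

The sensors of a wireless sensor network (WSN) have little energy and little memory. In each round of data gathering with in-network aggregation, a sensor merges its measurement with the packets of its children and sends a single packet to its parent. Changing the aggregation tree between rounds spreads out the expensive transmissions [Heinzelman et al. 2000; Kalpakis et al. 2003]. However, a sensor must keep an address and a power setting for each parent that it ever uses.

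Kalpakis [Kalpakis 2010] studies this overhead for two problems. MLDA maximizes the lifetime for given initial energies, while M²EDA minimizes the largest energy spent by a sensor, which amounts to MLDA with equal energies. He proves that both have optimal fractional solutions with at most $4|X|$ links among any set $X$ of nodes, and concludes that almost all sensors have small overhead. This does not limit the overhead of any particular sensor, and a routing table of fixed size has to accommodate the worst one.

We are concerned with the price of allowing each sensor at most $k$ parents. Other work on rotating trees bounds the number of trees by the number of sensors [Kalpakis and Tang 2009], or approximates the integral lifetime within a constant factor [Nutov and Segal 2012]. Neither gives a bound on parents that is independent of the network size. The case $k=1$ is the maximum lifetime tree problem; see, e.g., [Wu et al. 2008].

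The closest results concern routing *without* aggregation. Donovan et al [Donovan et al. 2007] show that a single-sink flow can be restricted to $k\ge2$ next hops per node while increasing the maximum node congestion by a factor of at most $1+1/(k-1)$. Tavli et al [Tavli et al. 2011] observe numerically that three incoming and three outgoing links per node cost less than 1% of the lifetime. The theorem of Donovan et al holds in every digraph. We show that no such bound holds with aggregation and arbitrary link costs, so geometry has to be used.

This paper makes the following contributions, in the model of section 2.

- We show that $k\ge2$ parents per sensor lose at most a factor $1+O(\Lambda^{1-1/\alpha}/k)$ of the optimal fractional lifetime, where $\Lambda$ bounds the ratio of the initial energies and $\alpha\ge2$ is the path-loss exponent.
- We give a matching lower bound over metric networks, for all $k$ and $\Lambda$ simultaneously. It needs only one sensor whose energy differs from that of the others.
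- For the first order radio model in the plane, we show that the price is $1+\Theta(1/k)$ for M²EDA, but is unbounded for MLDA for every fixed $k$. This separates two problems that are equivalent for arbitrary link costs [Kalpakis 2010].
- We show that the price is unbounded, even for equal energies, if $k=1$, if link costs are arbitrary, or if children are bounded instead of parents.

The main idea is to apply everywhere sparsity repeatedly, to larger and larger clusters of nodes. Eventually each cluster is entered by only three unsettled links, and has enough energy to relay their traffic on behalf of their senders.

Section 2 gives preliminaries, and section 3 constructs the clusters. Sections 4 and 5 prove the upper bound for large and for small $k$. Section 6 proves the lower bounds and the main result, Theorem 6.2. We conclude in section 7.

## 2. PRELIMINARIES

We describe the model and the notation. Unless stated otherwise, constants in asymptotic notation depend only on $\alpha$.

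### 2.1 A model for metric sensor networks

A network consists of a set $V$ of $n$ sensors, a base station $b$, and a metric $d$ on these nodes, where distinct nodes may be at distance $0$. Each ordered pair $uv$ of distinct nodes is an edge. A packet on $uv$ costs its sender
$$\tau_{uv}=a+d(u,v)^\alpha$$
and costs its receiver $r$, where $\alpha\ge2$ and $0\le r\le a$. The first order radio model [Heinzelman et al. 2000] is the case $\alpha=2$, $r=a$.

Sensor $v$ has initial energy $\epsilon_v>0$, and $b$ has unlimited energy. The *energy ratio* of the network is $\max_v\epsilon_v/\min_v\epsilon_v$.

### 2.2 Schedules and parents

A *capacity function* $c$ assigns a non-negative number to each edge. Let
$$\mathrm{tx}_v(c)=\sum_u\tau_{vu}c_{vu},\qquad \mathrm{in}_v(c)=\sum_uc_{uv},\qquad \mu_v(c)=\mathrm{tx}_v(c)+r\cdot\mathrm{in}_v(c).$$
For a set $C$ of nodes, let $\mathrm{in}_C(c)=\sum_{v\in C}\mathrm{in}_v(c)$. The *parents* of $v$ are the nodes $u$ with $c_{vu}>0$.

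A *cut* is a non-empty set $S\subseteq V$, and $c(S)$ is the total capacity of the edges leaving it. The cut $S$ *splits* a set $C$ if both $C\cap S$ and $C-S$ are non-empty. We call $c$ *feasible* if $c(S)\ge1$ for all cuts $S$. Edges out of $b$ leave no cut, so we allow them in constructions and discard them at the end.

An *aggregation tree* is a spanning tree directed towards $b$. A *schedule* is a convex combination of the characteristic vectors of aggregation trees. In a schedule, the capacity leaving each sensor is $1$. A capacity function is feasible iff it dominates a schedule [Edmonds 1967].

The *lifetime* of a schedule $c$ is $\min_{v\in V}\epsilon_v/\mu_v(c)$. Let $T^*$ be the largest lifetime of a schedule, and let $T_k$ be the largest lifetime of a schedule with at most $k$ parents per sensor. The *price of $k$ parents* is
$$P(k,\Lambda)=\sup\ T^*/T_k,$$
taken over all networks with exponent $\alpha$, energy ratio at most $\Lambda$, and $T^*<\infty$.

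These lifetimes are fractional, but the links of a schedule with lifetime $T$ support at least $T-n$ whole rounds. Indeed, the linear program that allots rounds to its trees has $n$ energy constraints. It therefore has an optimum using at most $n$ trees, which can be rounded down (cf. [Kalpakis and Tang 2009]).

### 2.3 Normalization and team links

A network together with a schedule $x$ is *normalized* if
$$a\le1,\qquad 1\le\epsilon_v\le\Lambda,\qquad \mu_v(x)\le\epsilon_v\qquad(v\in V).\tag{1}$$
Given an optimal schedule $x$, scale the initial energies so that $T^*=1$. Then scale $a$, $r$, $d^\alpha$ and $\epsilon$ by a common factor so that $\min_v\epsilon_v=1$. Neither step changes $T^*/T_k$. Since every sensor spends at least $a$ per round, (1) holds. We assume (1) throughout sections 3–5.

Let
$$L=\Lambda^{1/\alpha},\qquad B=\Lambda/L=\Lambda^{1-1/\alpha}.$$
Since $\alpha\ge2$, we have $1\le L\le B$. The *weight* of a sensor is $w_v=\min\{\epsilon_v,L\}$, and $w_b=L$. For each sensor, $1\le w_v\le\epsilon_v\le Bw_v$. We write $w(A)$ and $\epsilon(A)$ for sums over a set $A$.

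Given a non-empty set $A$ of nodes and a node $p$, the *team link* $\langle A,p\rangle$ is the capacity function that gives $w_u/w(A)$ to the edge $up$, for each $u\in A-\{p\}$. It has the following properties.

- It contributes $1$ to each cut that contains $A$ but not $p$.
- It adds at most one parent to each member of $A$, and at most $1$ to $\mathrm{in}_p$.
- It adds at most $\epsilon_u\tau_{up}/w(A)$ to $\mathrm{tx}_u$, for each sensor $u\in A$.

## 3. A HIERARCHY OF CLUSTERS

We show that the existence of $x$ forces every node to have a supply of energy nearby, and we organize this supply into clusters.

### 3.1 Cells

Give each edge $uv$ the length $\ell(u,v)=1+d(u,v)+\min\{d(u,v)^\alpha,L\}$, and let $\pi$ be the resulting shortest path metric. Then $\pi\ge d$, and distinct nodes are at $\pi$-distance at least $1$.

**LEMMA 3.1.** *For each node $v$ and each $\rho>0$, the ball $U=\{u:\pi(v,u)<\rho\}$ contains $b$ or has weight at least $\rho/3$.*

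PROOF. Suppose $b\notin U$. In every aggregation tree the path from $v$ to $b$ leaves $U$, so the edges with tails in $U$ have total length at least $\rho$. Averaging over the trees of $x$ gives $\rho\le\sum_{u\in U}\sum_px_{up}\ell(u,p)$.

For each sensor $u$, we have $\sum_px_{up}=1$ and $\sum_px_{up}d(u,p)^\alpha\le\epsilon_u$. By Jensen's inequality,
$$\sum_px_{up}\ell(u,p)\le1+\epsilon_u^{1/\alpha}+\min\{\epsilon_u,L\}\le3w_u.\qquad\blacksquare$$

The next lemma uses the standard construction of nested cells from nets [Christ 1990]. It also uses the theorem that the vertices of a tree can be ordered cyclically so that consecutive ones are at most three tree edges apart [Sekanina 1960].

**LEMMA 3.2.** *Let $1\le D_0\le L$ and $D_i=4^iD_0$. There are successively coarser partitions of the nodes into cells of levels $i=0,1,\dots$ such that:*

*(a) each level $i$ cell has $d$-diameter less than $3D_i$;*

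*(b) a level $i$ cell has weight at least $D_i/18$, provided that it avoids $b$ or that $D_i\le18L$;*

*(c) each level $0$ cell with at least two nodes is spanned by a directed cycle, called its ring, whose edges have $\tau=O(D_0)$. If $D_0=1$, all level $0$ cells are singletons.*

PROOF. Let $N_{-1}$ be the set of all nodes. Let $N_i$ be a maximal subset of $N_{i-1}$ with pairwise $\pi$-distances at least $D_i$. Map each point of $N_{i-1}$ to its $\pi$-nearest point of $N_i$, breaking ties by a fixed order. The level $i$ cell with center $p\in N_i$ consists of the nodes that these maps take successively to $p$.

Each node is within $\pi$-distance $D_0+\dots+D_i<4D_i/3$ of its level $i$ center, which gives (a).

Suppose $p\in N_i$ and $\pi(u,p)<D_i/6$. The image of $u$ in $N_{i-1}$ is within $D_i/3$ of $u$. It is therefore at distance less than $D_i/2$ from $p$, and is mapped to $p$. So the cell of $p$ contains the ball of radius $D_i/6$ around $p$. Now (b) follows from Lemma 3.1 and $w_b=L$.

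If $u$ is mapped to $p\in N_0$, then so is every node on a shortest path from $u$ to $p$. Otherwise $u$ would also prefer that node's center to $p$. Hence each level $0$ cell has a spanning tree whose edges satisfy $\ell<D_0\le L$, and therefore $d^\alpha<D_0$. Sekanina's theorem gives a ring with $\tau\le1+3^\alpha D_0$. Finally, if $D_0=1$ then $N_0$ contains all nodes. ■

### 3.2 Clusters and their connectors

A cell may contain arbitrarily many cells of the previous level, so we refine the hierarchy. Fix an integer $q\ge1$ and take $D_0=\max\{1,L/q\}$. Let $I\ge0$ be the least index with $D_I\ge L$. Then
$$D_I<4L,\qquad 4^I<4\min\{L,q\},\qquad I\le q-1.\tag{2}$$

We define partitions $\mathcal P_{-1},\mathcal P_0,\dots,\mathcal P_I$ of the nodes into *clusters*.

- $\mathcal P_{-1}$ consists of the singletons.
- To form $\mathcal P_0$, divide each level $0$ cell with at least $\lceil D_0\rceil$ nodes into parts having between $\lceil D_0\rceil$ and $2\lceil D_0\rceil-1$ nodes. Leave smaller cells whole. Each cluster then has at most $3D_0$ nodes.
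- To form $\mathcal P_i$ for $i\ge1$, consider the clusters of $\mathcal P_{i-1}$ inside each level $i$ cell. If there are at least four, merge them in groups of four to seven. Otherwise merge them all. The merged clusters are the *parts* of the new cluster.

By Lemma 3.2 and induction, for $0\le i\le I$ each cluster of $\mathcal P_i$ has diameter less than $3D_i$ and weight at least $D_i/18$.

A cut is *aligned* if it splits no level $0$ cell. An aligned cut splits no cluster of $\mathcal P_{-1}$ or $\mathcal P_0$.

**LEMMA 3.3.** *There are capacity functions $0=z_{-1}=z_0\le z_1\le\dots\le z_I$ such that, for each aligned cut $S$, $z_i(S)$ is at least the number of clusters of $\mathcal P_i$ split by $S$. Under $z=\sum_iz_i$, each sensor $v$ has at most $I$ parents, $\mathrm{tx}_v(z)=O(B)\epsilon_v$, and $\mathrm{in}_v(z)=O(L)$.*

PROOF. Consider each cluster of $\mathcal P_j$, $j\ge1$, that has parts $C_1,\dots,C_t$ with $t\ge2$. Choose nodes $p_s\in C_s$ and form the team links $\langle C_s,p_{s+1}\rangle$, with indices modulo $t$. Let $z_i$ be the sum of these links over all levels $j\le i$.

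Suppose an aligned cut $S$ splits $C\in\mathcal P_i$. Take a split cluster contained in $C$ of the lowest possible level $j$. Then $j\ge1$, and each of its parts lies entirely inside or entirely outside $S$. Hence one of its team links contributes $1$ to $S$. Different clusters $C$ yield different links, which proves the first claim.

The links of level $j$ give a sensor $v$ at most one parent and at most one unit of incoming capacity. They add to $\mathrm{tx}_v$ at most
$$\epsilon_v\,\frac{1+(3D_j)^\alpha}{D_{j-1}/18}=O(D_j^{\alpha-1})\,\epsilon_v.$$
Summing over $1\le j\le i\le I$ and using (2), we get $\mathrm{tx}_v(z)=O(D_I^{\alpha-1})\epsilon_v=O(B)\epsilon_v$ and $\mathrm{in}_v(z)\le I^2=O(L)$. ■

## 4. NEAR-OPTIMAL SCHEDULES WITH FEW PARENTS

We first prove a form of everywhere sparsity in which a whole cluster counts as a single receiver. We then apply it at each level of the hierarchy.

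### 4.1 Everywhere sparsity with respect to clusters

The uncrossing and rank counting below follow [Jain 2001; Goemans 2006; Kalpakis 2010]. The added ingredient is the function $h$, which pays for treating all receivers in a cluster as one.

**LEMMA 4.1.** *Let $\mathcal P$ be a partition of the nodes into clusters, and let $f,g,h$ be capacity functions with $f+g$ feasible. Suppose that each cut $S$ with $f(S)<1$ satisfies*
$$h(S)\ge\sum_{C\in\mathcal P\text{ split by }S}\mathrm{in}_C(g).\tag{3}$$
*Then there is a capacity function $g'$, with support contained in that of $g$, such that:*

*(a) $f+2h+g'$ is feasible;*

*(b) $g'$ and $g$ have the same outgoing capacity and the same $\mathrm{tx}$ at each node, and $\mathrm{in}_C(g')=\mathrm{in}_C(g)$ for each $C\in\mathcal P$;*

*(c) each edge in the support of $g'$ can be assigned to its tail or to the cluster of its head, so that each tail gets at most four edges and each cluster gets at most three.*

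PROOF. Choose a representative node in each cluster. For a vector $y\ge0$ on the support of $g$, let $\hat y(S)$ be the capacity leaving $S$ after the head of every edge is moved to the representative of its cluster. Only edges with heads in split clusters can contribute differently to $\hat y(S)$ and $y(S)$. So if $y$ satisfies the equations in (b), then (3) gives
$$|\hat y(S)-y(S)|\le h(S)\quad\text{whenever }f(S)<1.\tag{4}$$

Consider the polytope of all such $y\ge0$ that satisfy the equations in (b), with the original costs $\tau$, together with
$$f(S)+h(S)+\hat y(S)\ge1\quad\text{for all cuts }S.\tag{5}$$
By (4), it contains $g$. Let $g'$ be an extreme point, and let $E'$ be its support. Then (b) holds, and (a) follows from (4) and (5).

To prove (c), let $\chi_S\in\{0,1\}^{E'}$ be the row of (5) for $S$, restricted to $E'$. Call $S$ *tight* if $g'$ satisfies (5) with equality. Let $S,S'$ be tight cuts with $S\cap S'\ne\emptyset$. The left side of (5) is the cut function of a weighted digraph. Its sum over $S$ and $S'$ thus equals its sum over the cuts $S\cap S'$ and $S\cup S'$, plus the capacity between $S-S'$ and $S'-S$ in both directions. Hence that capacity is zero, the cuts $S\cap S'$ and $S\cup S'$ are tight, and
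$$\chi_S+\chi_{S'}=\chi_{S\cap S'}+\chi_{S\cup S'}.\tag{6}$$

Say that two sets *overlap* if they intersect and neither contains the other. Let $\mathcal L$ be a maximal laminar family of tight cuts, i.e. one without overlapping pairs. Its rows span the rows of all tight cuts. Otherwise, choose a tight $S$ with $\chi_S$ outside the span that overlaps the fewest members of $\mathcal L$. By maximality, $S$ overlaps some $S'\in\mathcal L$. Since $\mathcal L$ is laminar, each of $S\cap S'$ and $S\cup S'$ overlaps fewer members than $S$ does. Their rows are therefore in the span, which contradicts (6).

As $g'$ is an extreme point, the columns of $E'$ are linearly independent in the matrix formed by the rows of $\mathcal L$ and the equations in (b). Take any $E''\subseteq E'$. Let $X$ be the set of its tails, and let $Y$ be the set of representatives of its heads.

On the columns of $E''$, at most $2|X|+|Y|$ of the equations in (b) are non-zero. On these columns a row $\chi_S$ depends only on $S\cap(X\cup Y)$, and vanishes if that set is empty. For $S\in\mathcal L$, these intersections form a laminar family, so at most $2(|X|+|Y|)$ of them are distinct and non-empty. Therefore
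$$|E''|\le4|X|+3|Y|.$$
Hall's theorem, applied with four copies of each tail and three copies of each cluster, gives (c). ■

### 4.2 From sparsity to a bound at every sensor

**THEOREM 4.2.** *Consider a normalized network with schedule $x$, and an integer $q\ge1$. There is a schedule $y$ in which each sensor $v$ has at most $15q$ parents, and*
$$\mathrm{tx}_v(y)\le\mathrm{tx}_v(x)+O(B/q)\,\epsilon_v,\qquad \mathrm{in}_v(y)\le\mathrm{in}_v(x)+O(L/q).$$
*In particular, $\mu_v(y)\le(1+O(B/q))\,\epsilon_v$.*

PROOF. It suffices to construct a feasible capacity function with these properties. Use the clusters of section 3.2. Define the *size* of an edge $uv$ carrying capacity $c_{uv}$ to be $c_{uv}(1+\tau_{uv}/\Lambda)$. Under $x$, the edges leaving a sensor have total size at most $2$.

*Settling edges.* We maintain a feasible sum $f+g$, and call the edges in the support of $g$ *unsettled*. Initially $g=x$, and $f$ gives capacity $1$ to each ring edge. Since $f$ only grows, every cut with $f(S)<1$ is aligned. For $i=-1,0,\dots,I$, perform the following stage.

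1. Apply Lemma 4.1 with $\mathcal P_i$ and $h=(21/q)z_i$. Replace $f$ by $f+2h$, and $g$ by $g'$.
2. *Settle* each edge of $g$ that was assigned to its tail or has size greater than $1/q$, by moving its capacity from $g$ to $f$.

After stage $i$, each cluster of $\mathcal P_i$ contains the heads of at most three unsettled edges. Each of these has size, and hence capacity, at most $1/q$.

This justifies hypothesis (3). For $i\le0$, aligned cuts split no cluster. For $i\ge1$, each $C\in\mathcal P_i$ has at most seven parts, so $\mathrm{in}_C(g)\le21/q$ at the start of the stage, and Lemma 3.3 applies.

Let $\bar x$ be the sum of the settled and unsettled capacities at the end. By Lemma 4.1(b), $\mathrm{tx}_v(\bar x)=\mathrm{tx}_v(x)$, and the edges of $\bar x$ leaving $v$ have total size at most $2$.

Stage $-1$ does not change the incoming capacity of any node. A later stage raises it by at most $\mathrm{in}_C(g)$, where $C$ is the node's cluster. This is at most $9D_0/q$ in stage $0$ and at most $21/q$ afterwards. By (2),
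$$\mathrm{in}_v(\bar x)\le\mathrm{in}_v(x)+O(L/q).\tag{7}$$

*Relaying the remaining edges.* For each sensor $v$, pack its unsettled outgoing edges greedily into *bundles* of total size at most $2/q$, all but one of which have size at least $1/q$. We replace each bundle by a path, as is done with stars when constructing low-degree spanning trees [Khuller et al. 1996].

Let a bundle have heads $u_1,\dots,u_t$, in non-decreasing order of distance from $v$, and capacities $g_1,\dots,g_t$. Let $G_j=g_j+\dots+g_t\le2/q$, and let $C_j$ be the cluster of $\mathcal P_I$ containing $u_j$. Replace the bundle by the edge $vu_1$ with capacity $G_1$, together with the *relays*
$$G_{j+1}\cdot\langle C_j,u_{j+1}\rangle,\qquad1\le j<t.$$
Let $y$ be the sum of $f$, all these replacements, and $(6/q)z_I$. Each cluster of $\mathcal P_I$ sends at most three relays.

*Feasibility.* The rings satisfy every cut that is not aligned, so let $S$ be aligned. Consider a bundle that contributed to $g(S)$. Its tail is in $S$. If $j$ is the first index with $u_j\notin S$, then the bundle contributed at most $G_j$. There are three cases.

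- If $j=1$, the edge $vu_1$ contributes $G_1$.
- If $j>1$ and $C_{j-1}\subseteq S$, the relay from $C_{j-1}$ contributes $G_j$.
- Otherwise $S$ splits $C_{j-1}$, and we charge the loss, which is at most $2/q$, to this cluster.

Each split cluster is charged by at most three bundles. By Lemma 3.3, the term $(6/q)z_I$ covers all the charges. Hence $y(S)\ge f(S)+g(S)\ge1$.

*Parents.* A sensor has at most one parent on a ring, $I$ parents in $z$, and three parents in relays. It has at most $4(I+2)$ edges that were settled by assignment to their tail. Its other settled edges and its bundles number at most $2q+1$ together, since all but one have size at least $1/q$. By (2), the total is at most
$$2q+5I+13\le7q+8\le15q.$$

*Energy.* Rings exist only if $D_0=L/q>1$, so they add $O(L/q)$ to both $\mathrm{tx}_v$ and $\mathrm{in}_v$. By Lemma 3.3, the multiples of the $z_i$ add $O(B/q)\epsilon_v$ to $\mathrm{tx}_v$ and $O(L/q)$ to $\mathrm{in}_v$. The replacements add at most $6/q$ to the incoming capacity of any node. The edge $vu_1$ costs $v$ no more than its bundle did.

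It remains to bound the cost of sending a relay. For $u\in C_j$ and each $i>j$,
$$d(u,u_{j+1})\le d(u,u_j)+d(u_j,v)+d(v,u_{j+1})\le12L+2d(v,u_i).$$
Thus $\tau_{uu_{j+1}}=O(\Lambda+\tau_{vu_i})$. Since the bundle has size at most $2/q$,
$$G_{j+1}\tau_{uu_{j+1}}=O\Big(\sum_{i>j}g_i(\Lambda+\tau_{vu_i})\Big)=O(\Lambda/q).$$
As $w(C_j)\ge L/18$, the relay costs $u$ at most $O(\Lambda/(qL))\,\epsilon_u=O(B/q)\,\epsilon_u$.

Together with (7), these estimates give the two stated inequalities. The bound on $\mu_v$ follows from $r\le1\le\epsilon_v$ and $L\le B$. ■

## 5. TWO PARENTS PER SENSOR

Theorem 4.2 may use fifteen parents even for $q=1$. To get down to two, we let a group of nearby sensors act as one node and share out its fifteen links.

**THEOREM 5.1.** *Every normalized network has a schedule $y$ with at most two parents per sensor and $\mu_v(y)=O(B)\,\epsilon_v$ for all $v\in V$.*

PROOF. Apply Lemma 3.2 with $D_0=L$. In this proof, a *cell* is a level $0$ cell and a *region* is a level $6$ cell. Cells have weight at least $L/18$. Regions have diameter $O(L)$, and those avoiding $b$ have weight greater than $200L$.

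*Connecting each region.* Give each ring edge capacity $1$. In each region consisting of cells $K_1,\dots,K_t$ with $t\ge2$, choose a set $A_s\subseteq K_s$ and a node $p_s\in K_s$ for each $s$, as follows.

- If $K_s$ has a node $u$ of weight at least $L/72$, let $A_s=\{u\}$. Let $p_s$ be the successor of $u$ on the ring, and delete the ring edge $up_s$. If $K_s$ is a singleton, let $p_s=u$.
- Otherwise, choose $A_s$ greedily with $L/72\le w(A_s)<L/36$. Keep the ring, and choose $p_s$ arbitrarily.

Add the team links $\langle A_s,p_{s+1}\rangle$, with indices modulo $t$. Call the resulting capacity function $f$. The team links have $\tau=O(\Lambda)$, so $\mu_v(f)=O(B)\epsilon_v$.

Suppose that $f(S)<1$ and that $S$ meets $K_s$. No remaining ring edge leaves $S$, so $A_s\subseteq S$. The team link then forces $p_{s+1}\in S$, and hence $K_{s+1}\subseteq S$. Continuing in this way, $S$ contains the whole region. When $t=1$, the ring alone gives the same conclusion. Thus every cut with $f(S)<1$ is a union of regions.

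Under $f$, only the members of sets $A_s$ chosen by the second rule can have two parents. All other nodes have at most one, and we call them *free*. The free nodes carry at least half the weight of each region.

*Blocks and teams.* Let the region of $b$ be one *block*, with *leader* $b$. Divide every other region greedily into blocks of weight in $[100L,201L)$, merging any remainder into the last block. The leader of such a block $Q$ is a member $p$ of largest initial energy. Since $|Q|\le w(Q)$ and $\epsilon_u\le Bw_u$,
$$\epsilon(Q)\le201\Lambda,\qquad\epsilon(Q)\le201L\,\epsilon_p.\tag{8}$$

A region of weight $W$ that avoids $b$ has at most $W/(100L)$ blocks. From its free nodes we can greedily form at least
$$\frac{W/2-L}{2L}\ge15\cdot\frac{W}{100L}$$
disjoint teams, each of weight in $[L,2L)$. Allot fifteen of these teams to each block of the region.

*A schedule for the leaders.* In each aggregation tree of $x$, contract the blocks and select a spanning tree directed towards the block of $b$. Replace each selected edge $uv$ by the edge between the corresponding leaders, whose cost is $O(\tau_{uv}+\Lambda)$. Averaging over the trees gives a schedule $x'$ on the leaders. By (1) and (8), the leader $p\ne b$ of a block $Q$ satisfies
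$$\mathrm{tx}_p(x')=O(\Lambda),\qquad r\cdot\mathrm{in}_p(x')\le\epsilon(Q).$$

Give all these leaders the same energy, a sufficiently large constant times $\Lambda$, and take this as the unit of energy. The network of leaders is then normalized, with energy ratio $1$. Theorem 4.2 with $q=1$ gives a schedule $y'$ with at most fifteen parents per leader. In the original units, and using (8),
$$\mathrm{tx}_p(y')=O(\Lambda),\qquad r\cdot\mathrm{in}_p(y')\le\epsilon(Q)+O(1)=O(L)\,\epsilon_p.\tag{9}$$

*Distributing the links.* For each edge $pp'$ in the support of $y'$, take a separate team $A$ allotted to the block of $p$, and add $y'_{pp'}\langle A,p'\rangle$ to $f$. Call the result $y$. The teams are disjoint and consist of free nodes, so each sensor has at most two parents.

If a cut is a union of regions, then its leaders form a cut of the network of leaders. Each team lies in the region of its leader, so the added links contribute at least $1$ to this cut. Hence $y$ is feasible.

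A member $u$ of the team $A$ has $\tau_{up'}=O(\tau_{pp'}+\Lambda)$. By (9) and $y'_{pp'}\le1$, its added transmission energy is $O(\Lambda)\epsilon_u/w(A)=O(B)\epsilon_u$. Only leaders receive on the added links, and (9) bounds their cost by $O(B)\epsilon_p$. Any schedule dominated by $y$ proves the theorem. ■

## 6. LOWER BOUNDS

We show that the upper bounds are tight, and that their hypotheses are needed.

### 6.1 Networks with one large battery

The construction has a hub that must distribute its packets over many separate arms. As before, $L=\Lambda^{1/\alpha}$ and $B=L^{\alpha-1}$.

**LEMMA 6.1.** *Let $M\ge2$ and $0<\sigma\le1$. Let $\theta_0,\dots,\theta_M$ be unit vectors in a Euclidean space of dimension at least two. Suppose that, for all distinct $i,j\ge1$ and all $t,t'\ge L$,*
$$\theta_0\cdot\theta_j\le0,\qquad\|t\theta_i-t'\theta_j\|\ge\max\{\sigma t,\sqrt2\}.$$
*If $\eta\ge0$ satisfies*
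$$\frac{8k\eta}{\sigma^\alpha B}+\frac{2k(1+\eta)}M<1,\tag{10}$$
*then some network in this space has energy ratio $\Lambda$ and $T^*/T_k\ge1+\eta$.*

PROOF. Take $a=r=0$. Let $H\to\infty$ with $H-L$ an integer; asymptotic notation in this proof keeps all other parameters fixed. Put $\gamma=\sigma HM^{-1/\alpha}$ and $W=\lceil2\gamma^\alpha\rceil$. The network has the following parts.

- The *hub* is a sensor at the origin with energy $\Lambda$. All other sensors have energy $1$.
- *Arm* $j$, for $1\le j\le M$, has one sensor at $t\theta_j$ for each $t=L,L+1,\dots,H-1$, and a *heap* of $W$ sensors at $H\theta_j$.
- The *return line* is a chain of $O(H)$ sensors with hops of length at most $1$. It begins with the points $t\theta_0$, for $t=1,2,\dots,\lfloor H+\gamma\rfloor$. It continues on the sphere of radius $H+\gamma$, where it visits every point $(H+\gamma)\theta_j$.
- The *exit line* is a chain with hops of length at most $1$ on the sphere of radius $(1+\sigma)H$. It visits every point $(1+\sigma)H\theta_j$ and ends at $b$.

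First, we show that $T^*\ge1$. Choose an arm $j$ and one member of each heap uniformly at random. The hub sends to $L\theta_j$. The arms forward outwards, the return line forwards to the hub, and the exit line forwards to $b$. Each heap gathers at its chosen member at no cost. The chosen member of heap $j$ sends to the exit line, and the other chosen members send to the return line.

This is an aggregation tree. The hub spends $\Lambda$. Each heap spends in expectation at most $\gamma^\alpha+(\sigma H)^\alpha/M\le W$, shared equally among its members. Every other sensor spends at most $1$. Hence $T^*\ge1$.

Second, suppose that a schedule $y$ has at most $k$ parents per sensor and satisfies $\mu_v(y)\le(1+\eta)\epsilon_v$ for all $v$. Let $S$ consist of the hub, the return line, and the at most $k$ arms that contain a parent of the hub. We bound the contributions to $y(S)$.

- The hub can leave $S$ only by sending to the exit line, so it contributes $O(H^{-\alpha})$.
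- Each heap in $S$ is at distance at least $\sigma H$ from the complement of $S$. The heaps contribute at most $kW(1+\eta)/(\sigma H)^\alpha=2k(1+\eta)/M+o(1)$.
- There are $O(H)$ other sensors in $S$ of norm greater than $H/2$. Each is at distance $\Omega(H)$ from the complement, so together they contribute $O(H^{1-\alpha})$.
- Each remaining sensor is at distance at least $1$ from all other nodes, and at some distance $\Delta\ge\sqrt2$ from the complement. If it contributes $p$, then it spends at least $1+p(\Delta^\alpha-1)$. Hence $p\le2\eta\Delta^{-\alpha}$.

In the last case, for large $H$, we have $\Delta\ge\sigma t$ at a point $t\theta_j$ of an arm, and $\Delta\ge\sqrt{t^2+L^2}$ at a point $t\theta_0$. Each of the sums
$$\sum_{s\ge0}(L+s)^{-\alpha}\qquad\text{and}\qquad\sum_{t\ge1}(t^2+L^2)^{-\alpha/2}$$
is at most $2L^{1-\alpha}=2/B$. So these sensors contribute at most $4\eta(k\sigma^{-\alpha}+1)/B\le8k\eta/(\sigma^\alpha B)$.

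By (10), $y(S)<1$ for large $H$, a contradiction. Thus $T_k\le1/(1+\eta)$. ■

The choice $a=r=0$ is inessential. Raising $a$ and $r$ cannot increase $T_k$. For fixed $a$ and $r$, their relative effect on the exhibited schedule tends to zero as all distances are scaled up.

### 6.2 The price of $k$ parents

**THEOREM 6.2.** *For each $\alpha\ge2$ there is a constant $C_\alpha$ such that, for all integers $k\ge2$ and all $\Lambda\ge1$,*
$$1+\frac{\Lambda^{1-1/\alpha}}{8k}\ \le\ P(k,\Lambda)\ \le\ 1+C_\alpha\frac{\Lambda^{1-1/\alpha}}{k}.$$

PROOF. For the upper bound, normalize so that $T^*=1$. If $k\ge15$, use Theorem 4.2 with $q=\lfloor k/15\rfloor\ge k/30$. If $2\le k<15$, use Theorem 5.1.

For the lower bound, apply Lemma 6.1 to orthonormal vectors, with $\sigma=1$. Every $\eta$ with $0\le\eta<B/(8k)$ satisfies (10) once $M$ is large enough. ■

Next we consider the setting of the experiments in [Kalpakis 2010].

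**THEOREM 6.3.** *Consider the first order radio model in the plane, and let $k\ge2$.*

*(a) For equal initial energies, the supremum of $T^*/T_k$ is $1+\Theta(1/k)$. It is at least $1+1/(4k+1)$ already on a line.*

*(b) For energy ratio $\Lambda$, the supremum is at least $\lfloor\Lambda^{1/6}\rfloor/(16k)$ and at most $1+O(\sqrt\Lambda/k)$.*

PROOF. The upper bounds follow from Theorem 6.2.

For (a), choose units with $a=r=1$, and let $D^2=1/(4k)$. Place $b$ at $0$, place $m$ sensors at $D$, and place one sensor $v$ at $2D$. Let $v$ rotate among the $m$ sensors, which all send to $b$. Then no sensor spends more than $1+1/(4k)+1/m$ per round.

Now let $v$ have at most $k$ parents and send a fraction $p$ of its packets to $b$. It spends $1+(1+3p)/(4k)$, which is at least $1+1/(2k)$ if $p\ge1/3$. If $p<1/3$, one of its parents spends at least $1+(1-p)/k>1+1/(2k)$. Letting $m\to\infty$ gives the ratio $(4k+2)/(4k+1)$.

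For (b), let $M=\lfloor\Lambda^{1/6}\rfloor$. We may assume $M\ge16k$, since otherwise the bound is trivial. Take $\theta_0=(-1,0)$, take $\theta_j$ at angle $j/M$ times a right angle, and let $\sigma=1/M$. The point $t\theta_i$ is at distance at least $\sigma t$ from the line spanned by $\theta_j$. Since $M^3\le B=L$, we also have $\sigma L\ge\sqrt2$.

With $1+\eta=M/(16k)$, the left side of (10) is at most $1/2+1/8$. Lemma 6.1 and the remark after it give the bound. ■

Theorem 6.3 is consistent with the equivalence of MLDA and M²EDA in [Kalpakis 2010]. That reduction divides each $\tau_{uv}$ by $\epsilon_u$, after which the costs need not come from a metric.

### 6.3 On the hypotheses

Three variations have unbounded price even for equal energies. In each example all energies are $1$ and $a=r=0$.

- *One parent.* Place $n$ sensors at one point, at distance $1$ from $b$. Then $T^*=n$ and $T_1=1$.

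- *Arbitrary symmetric costs.* Join a hub to $M$ leaves by links of cost $1$, join each leaf to $b$ by a link of cost $M$, and allow no other links. Rotating the leaf that sends to $b$ gives $T^*\ge1/2$. The cut consisting of the hub and its parents can be left only on links of cost $M$, so $T_k\le k/M$.

- *At most $k$ children per sensor.* On a line, place $m=\lceil s^\alpha\rceil$ sensors at $0$, single sensors at the integers $s,s+1,\dots,H-1$, and $b$ at $H$. Then $T^*\ge1$. Suppose that each sensor has at most $k$ incoming links and spends at most $\lambda$ per round. The capacity leaving the $m$ sensors is then at most $\lambda(2ks^{1-\alpha}+mH^{-\alpha})$. For large $H$ this forces $\lambda\ge s^{\alpha-1}/(4k)$, and $s$ is arbitrary.

## 7. CONCLUSIONS

We asked whether the small overhead that everywhere sparsity gives to almost all sensors can be given to all of them. For parents in metric networks with $\alpha\ge2$ and $r\le a$, it can. Allowing $k\ge2$ parents per sensor costs a factor $1+\Theta(\Lambda^{1-1/\alpha}/k)$ of the fractional lifetime in the worst case. The table size needed for a given loss is therefore governed by the disparity of the batteries and does not grow with the number of sensors.

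We have not optimized $C_\alpha$, and the value our proofs give is large. In the plane with $\alpha=2$ and fixed $k$, the exponent of $\Lambda$ lies between $1/6$ and $1/2$, and determining it remains open.
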